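# Which Tariffs Need Demand Data? The Sample Complexity of Storage Control, Tariff by Tariff

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sample complexity bounds for storage control depend on how large the prices are, but not on how they are arranged. We ask how much demand data a given time-of-use tariff requires. For a battery with non-binding speed limits, the answer is an explicit *dilemma index* $V$, computed from the prices and the battery alone. With $N$ samples per slot, the minimax regret is asymptotically of order $V/\sqrt N$ for every tariff, and sample-based dynamic programming (SDP) attains this order. The constants are universal if the battery has only conversion loss or only storage loss. With both, they involve one further explicit factor. Without conversion loss, the two bounds differ by a factor below 2.35, and the worst-case amount by which SDP overstates its own savings is asymptotically exactly $V/\sqrt{2\pi N}$. If $V=0$, a rule that uses no data is optimal on every demand path. For an ideal battery and distinct prices, this happens precisely when the prices avoid the permutation pattern 23-1.**

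***Index Terms*—Storage Control, Sample Complexity, Time-of-Use Pricing, Minimax Regret.**

## I. Introduction

A storage operator needs demand records to set charging and discharging thresholds. These records are private and costly. Wang, Tan and Yu [1] therefore asked how many are enough, and bounded the number that SDP needs.

Their bound does not change when the prices are permuted, but the need for data does. Take an ideal battery, two slots, and a third price at which leftover energy is credited. Under the prices $(1,3,2)$, filling the battery at once is always right. Under $(2,3,1)$, filling gains if demand arrives at the peak and loses otherwise. Only the second tariff calls for a forecast.

This suggests a question: *which feature of a tariff determines its sample complexity?*

For an ideal battery, our answer is as follows. Call three slots $i<j<k$ a dilemma if the price climbs from $p_i$ to $p_j$ without falling below $p_i$, and later drops to $p_k<p_i$. Then

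$$V=\overline C\cdot\max\sum\sqrt{(p_j-p_i)(p_i-p_k)},$$

where $\overline C$ is the capacity and the maximum is over families of dilemmas with disjoint intervals $[i,k)$. As $\epsilon\to0$, regret $\epsilon$ requires $\Theta(V^2/\epsilon^2)$ samples per slot, with constants independent of the tariff and the horizon. We prove this in a form that also covers the charging, discharging and storage losses of [1].

| Work | Problem | Prices enter through | Lower bound |
|---|---|---|---|
| [1] | Storage | Their size | None |
| [10], [11] | Multi-period inventory | The largest cost | One cost sequence |
| [12] | One-period inventory | Exact dependence | Every cost pair |
| This paper | Storage | The index $V$ | Every tariff |

TABLE I: Dependence of sample complexity results on prices

Section II reviews earlier work and Section III states the model. Section IV defines the index and proves the results. Section V evaluates it on common tariffs, and Section VI discusses what remains open.

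## II. Related Work

### A. Storage Control

Threshold policies are optimal when the demand distribution is known [1], [2], [3]. With two tiers, the familiar rule is to fill off-peak and discharge on-peak [4]. Following a single unit through the system is an established technique in storage [5] and inventory theory [6], and our marginal chain is a version of it. Recent regret bounds concern adversarial arrivals and costs [7] or trading at random prices [8]. Here prices are known and demand is learned.

### B. Sample Complexity

The analysis in [1] rests on a general theorem for product distributions [9]. For inventory without ordering costs, Xie, Ma and Xin [10] obtain regret $O(n/\sqrt N)$ over $n$ periods. Qin, Simchi-Levi and Zhu [11] match it when all holding and shortage costs equal one. Our lower bound, like theirs, applies Assouad's method to separated Bernoulli demands.

Besbes and Mouchtaki [12] solve the one-period problem for relative regret and identify Bernoulli worst cases. Our constant $\kappa$ is the classical one for choosing between two Gaussian alternatives [13]. Jin et al. [14] control empirical optimal stopping by maxima of partial sums of errors, an idea used in Lemma IV.4.

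### C. Our Contribution

- We characterize the minimax regret separately for every tariff. We know of no earlier characterization of this kind for multi-period storage or inventory control.
- Without conversion loss, we find the exact leading constant of SDP's worst-case optimism.
- We identify all tariffs that need no data, and a hardest tariff for an ideal battery.

## III. Model

There are $n$ slots with known prices $p_t\ge0$. The demands $d_t\in[0,\overline D]$ are independent, and $d_t$ is observed before the decision in slot $t$. The battery starts empty and has capacity $\overline C>0$. Its charging efficiency, discharging efficiency and per-slot retention are $\mu_c,\mu_d,\gamma\in(0,1]$. Discharged energy can only serve demand.

This is the model of [1]. We assume that the speed limits do not bind and that $\overline D\ge\mu_d\overline C$, so a slot is best read as a tariff period. We also credit leftover energy at $p_{n+1}/\mu_c\ge0$ per unit, where [1] takes $p_{n+1}=0$.

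Let $C_t$ be the stored energy at the start of slot $t$. We remove the storage loss by rescaling:

$$x_t=\frac{C_{t+1}}{\gamma^{t+1}},\quad K_t=\frac{\overline C}{\gamma^{t}},\quad q_t=\frac{d_t}{\gamma^{t}\mu_d},\quad a_t=\frac{\gamma^tp_t}{\mu_c},\quad b_t=\gamma^t\mu_dp_t .$$

Then $b_t\le a_t$, $K_t$ is nondecreasing, and $x_0=0$. In slot $t$ the operator chooses $x_t\in[(x_{t-1}-q_t)^+,K_t]$ and saves

$$g_t=b_t(x_{t-1}-x_t)^+-a_t(x_t-x_{t-1})^+ .$$

Let $S(\pi,\boldsymbol D)$ be the expectation of $\sum_tg_t+a_{n+1}x_n$ under a policy $\pi$ and a product distribution $\boldsymbol D$. Its maximum is $S^*(\boldsymbol D)$.

A learner receives $N$ samples per slot, all independent, and outputs a possibly randomized, nonanticipating policy $\pi$. The minimax regret is

$$R_N=\inf_{\text{learner}}\ \sup_{\boldsymbol D}\ \mathbb E\,[S^*(\boldsymbol D)-S(\pi,\boldsymbol D)].$$

## IV. Theory and Algorithm

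### A. Marginal Values and SDP

Let $J_t(x)$ be the optimal expected saving after slot $t$ from level $x$. Let $h_t(x,q)$ be the maximum of $g_t+J_t(x_t)$ given $x_{t-1}=x$ and $q_t=q$. Put $\bar a=\max_ta_t$.

Set $w_t(y)=+\infty$ for $y<0$. For $y\ge0$, define $w_n(y)=a_{n+1}$ and

$$v_t(y,q)=\min\{a_t,\max\{w_t(y),\min\{b_t,w_t(y-q)\}\}\},\qquad w_{t-1}(y)=\mathbb E\,v_t(y,q_t).\tag{1}$$

The next lemma restates the known double-threshold structure. Its proof is in Appendix A.

**Lemma IV.1.** *On $[0,\infty)$, $w_t$ is nonincreasing and right-continuous with values in $[0,\bar a]$. It is the right derivative of $J_t$ on $[0,K_t)$, and*

$$\begin{aligned}h_t(x,q)&=J_t(x)+\int_x^{K_t}(w_t-a_t)^++\int_{(x-q)^+}^{x}(b_t-w_t)^+\\&=J_{t-1}(0)+\int_0^xv_t(y,q)\,dy.\end{aligned}\tag{2}$$

*Let $\alpha_t\le\beta_t$ be the lengths of the parts of $[0,K_t)$ where $w_t>a_t$ and $w_t>b_t$, respectively. An optimal policy is*

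$$x_t=\max\{\alpha_t,\min\{x_{t-1},\max\{\beta_t,x_{t-1}-q_t\}\}\}.\tag{3}$$

Define the slot loss $\ell_t=h_t(x_{t-1},q_t)-g_t-J_t(x_t)\ge0$. Along any trajectory, the total saving telescopes to

$$S^*(\boldsymbol D)+\sum_t\big[h_t(x_{t-1},q_t)-J_{t-1}(x_{t-1})\big]-\sum_t\ell_t.\tag{4}$$

Hence the regret of any policy is $\sum_t\mathbb E\ell_t$.

By SDP we mean the algorithm of [1] without discretization. It applies (1) and (3) to the product $\hat{\boldsymbol D}$ of the empirical distributions, producing $\hat w_t,\hat\alpha_t,\hat\beta_t$ and a policy $\hat\pi$. Its worst-case *optimism* is

$$\Delta_N=\sup_{\boldsymbol D}\ \mathbb E\,[S(\hat\pi,\hat{\boldsymbol D})-S(\hat\pi,\boldsymbol D)].$$

For a truly optimal policy $\pi^*$, we have $\mathbb ES(\hat\pi,\hat{\boldsymbol D})\ge\mathbb ES(\pi^*,\hat{\boldsymbol D})=S^*(\boldsymbol D)$. So the worst-case regret of SDP lies between $R_N$ and $\Delta_N$.

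### B. The Dilemma Index

With conversion loss, a purchase decision can be moot because the battery is still full of cheaper energy. To account for this, let $r(i)$ be the last slot $r\le i$ with $a_r<a_i$ or $b_r\ge a_i$. If it exists and $a_{r(i)}<a_i$, call $i$ a *top-up slot* and set $L_i=K_{r(i)}$. Otherwise call $i$ *regular* and set $L_i=0$. When $\mu_c=\mu_d=1$, every slot is regular.

**Definition IV.1.** A *dilemma* consists of slots $i<j<k\le n+1$ and a price $c\in\{a_i,b_i\}$ such that

$$a_k\le c\le b_j,\qquad a_t\ge c\ \text{ for } i<t<j,$$

and such that its *start* $s=\max\{t\le i:a_t\le c\}$ exists.

- Its *span* is $[s,k)$.
- Its *spread* is $\sqrt{(b_j-c)(c-a_k)}$.
- Its *stake* is $K_i-L_i$ if $s=i$ (whether to charge), and $K_s$ if $s<i$ (whether to discharge).
- Its *weight* is its stake times its spread.

The *dilemma index* $V$ is the largest total weight of a family with disjoint spans.

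Let $V_t$ be the same maximum over families with all starts at least $t$. Then $V=V_1\ge\dots\ge V_{n+1}=0$, and every dilemma satisfies

$$\text{stake}\times\text{spread}\le V_s-V_k.\tag{5}$$

A backward recursion over the $O(n^3)$ dilemmas computes $V$.

By (1), for each $y\ge0$ the sequence $f_t=w_t(y)$ satisfies

$$f_n=a_{n+1},\qquad\min\{a_t,f_t\}\le f_{t-1}\le\min\{a_t,\max\{b_t,f_t\}\}.\tag{6}$$

The following consequences are proved in Appendix A.

**Lemma IV.2.** *Let $f$ satisfy (6).*

*(a) If $t<k$ and $f_t>a_k$, there is $j\in(t,k)$ with $b_j\ge f_t$ and $a_\tau\ge f_t$ for all $\tau\in(t,j]$.*

*(b) Let $i$ be a top-up slot. Every $t\in(r(i),i]$ is a top-up slot with $b_t<a_i\le a_t$. If $f_i\ge a_i$, then $f_t=a_i$ for $r(i)\le t<i$.*

### C. Sample Complexity of a Tariff

Let $\Phi$ be the standard normal distribution function, and put

$$\kappa=\max_{\zeta>0}\zeta\Phi(-\zeta)\approx0.170,\qquad\Gamma=\min\Big\{\gamma^{-n},\ \frac{\max_{t\le n}p_t}{\min_{t\le n}p_t}\Big\}.$$

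The ratio is read as $\infty$ if its denominator vanishes. Note that $\Gamma=1$ when $\gamma=1$.

**Theorem IV.1.** *Fix any tariff and battery. As $N\to\infty$,*

$$\Big(\frac\kappa2-o(1)\Big)\frac V{\sqrt N}\le R_N\le\Delta_N\le2.4\,\Gamma\,\frac V{\sqrt N}+O\big(N^{-3/4}\log N\big).$$

*If $\mu_c=\mu_d=1$, then for every $\gamma$,*

$$\liminf_{N\to\infty}\sqrt N R_N\ge\kappa V\qquad\text{and}\qquad\lim_{N\to\infty}\sqrt N\,\Delta_N=\frac V{\sqrt{2\pi}}.$$

For the upper bound, Lemma IV.3 linearizes the optimism and Lemma IV.4 reduces it to the variance of a marginal price. Lemmas IV.5 and IV.6 bound that variance by dilemmas. We then pack the dilemmas in time. The lower bounds come last.

Constants in $O(\cdot)$ may depend on the tariff and the battery, but never on $\boldsymbol D$ or on a level $y$.

Put $\delta=n\bar a\sqrt{\log N/N}$. Take $N$ so large that distinct numbers among the $a_t,b_t$ are more than $2\delta$ apart. Let $\phi$ move each point within $\delta$ of such a number to that number, and fix all other points. Set $u_t=\phi\circ w_t$. Since $\phi$ is nondecreasing and fixes the prices, $u_t(y)$ is nonincreasing in $y$ and satisfies (6).

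Let $\xi_t(y)$ be the empirical mean of $v_t(y,q_t)$ minus its true mean. These errors are centered and independent across $t$. Starting from $e_n=0$, define for $y\ge0$

$$\begin{aligned}
e_t^{\rm ch}&=e_t^+\mathbf 1\{u_t\ge a_t\}-e_t^-\mathbf 1\{u_t>a_t\},\\
e_t^{\rm id}&=e_t^+\mathbf 1\{b_t\le u_t<a_t\}-e_t^-\mathbf 1\{b_t<u_t\le a_t\},\\
e_t^{\rm dis}&=e_t^+\mathbf 1\{u_t<b_t\}-e_t^-\mathbf 1\{u_t\le b_t\},\\
e_{t-1}(y)&=\xi_t(y)+e_t^{\rm id}(y)+\mathbb E_{q_t}\,e_t^{\rm dis}(y-q_t).
\end{aligned}\tag{7}$$

Here $e^\pm=\max\{\pm e,0\}$, and $e_t^{\rm dis}$ vanishes at negative arguments. The three parts sum to $e_t$.

**Lemma IV.3.** $\displaystyle\ \mathbb E\,[S(\hat\pi,\hat{\boldsymbol D})-S(\hat\pi,\boldsymbol D)]\le\sum_t\int_0^{K_t}\mathbb E\,e_t^{\rm ch}(y)\,dy+O(\delta^2).$

*Proof.* Let $\varepsilon=\sqrt{\log N/N}$. By the Dvoretzky–Kiefer–Wolfowitz inequality [15], all $n$ empirical distribution functions are uniformly within $\varepsilon$ of the truth, except with probability $2n/N^2$. All quantities are bounded, so we may work on this event.

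The function $v_t$ is monotone in $q$ and 1-Lipschitz in $w_t$ for the sup norm. Hence $|\xi_t|\le\bar a\varepsilon$ and $|\hat w_t-w_t|\le\delta$. In particular, a strict inequality between $u_t(y)$ and a price also holds for $\hat w_t(y)$.

Fix the data and run $\hat\pi$. By (2),

$$\ell_t=\int_{x_{t-1}}^{K_t}\psi_t+\int_{(x_{t-1}-q_t)^+}^{x_{t-1}}\chi_t,$$

where

$$\begin{aligned}\psi_t&=(w_t-a_t)^+-(w_t-a_t)\mathbf 1\{y<\hat\alpha_t\},\\ \chi_t&=(b_t-w_t)^+-(b_t-w_t)\mathbf 1\{y\ge\hat\beta_t\}\end{aligned}$$

take values in $[0,\delta]$.

By (3), the events $\{x_{t-1}>y\}$ and $\{x_{t-1}-q_t>y\}$ are monotone in each demand. Replacing the marginals one at a time changes their probabilities by at most $n\varepsilon$ in total. So the means of $\ell_t$ under $\hat{\boldsymbol D}$ and $\boldsymbol D$ differ by $O(\delta^2)$. With $\rho_t(y)=\Pr_{\boldsymbol D}(x_t>y)$, equations (2) and (4) give

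$$S(\hat\pi,\hat{\boldsymbol D})-S(\hat\pi,\boldsymbol D)=\sum_t\int\rho_{t-1}\xi_t+O(\delta^2).\tag{8}$$

According as $y<\hat\alpha_t$, $\hat\alpha_t\le y<\hat\beta_t$ or $y\ge\hat\beta_t$, the value $\rho_t(y)$ is the first, second or third of

$$1\ \ge\ \rho_{t-1}(y)\ \ge\ \mathbb E\rho_{t-1}(y+q_t).$$

For $y<K_t$, the value $u_t(y)$ determines the case, except when it equals $a_t$ or $b_t$. At such ties, (7) pairs $e_t^+$ with the largest possible value and $e_t^-$ with the smallest. Therefore

$$\begin{aligned}\int\rho_te_t&\le\int_0^{K_t}e_t^{\rm ch}+\int\rho_{t-1}e_t^{\rm id}+\int\mathbb E\rho_{t-1}(y+q_t)\,e_t^{\rm dis}(y)\,dy\\&=\int_0^{K_t}e_t^{\rm ch}+\int\rho_{t-1}(e_{t-1}-\xi_t).\end{aligned}$$

Sum over $t$, use $\rho_0=e_n=0$, and substitute in (8). □

We next define the *marginal chain* $Y$, driven by fresh demands. In slot $t$, from $Y_{t-1}=y$, it behaves as follows.

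- If $u_t(y)\ge a_t$, it is killed.
- If $b_t\le u_t(y)<a_t$, it stays at $y$. The slot is a *pause* if $u_t(y)=b_t$.
- If $u_t(y)<b_t$, it moves to $y-q_t$, and is killed if $u_t(y-q_t)\ge b_t$.

A surviving chain is killed at $n+1$. Let $\sigma_\tau^2(y)=\operatorname{Var}v_\tau(y,q_\tau)$, with $\sigma_{n+1}=\xi_{n+1}=0$. For the chain started at $Y_t=y$, let $Q_t(y)$ be the expected sum of $\sigma_\tau^2(Y_{\tau-1})$ over $\tau>t$, up to and including the killing slot. Let $T$ be its first pause.

**Lemma IV.4.** *Up to additive terms $O(1/N)$,*

$$\mathbb Ee_t^+(y)\le\sqrt{\frac{2Q_t(y)}{\pi N}},\qquad\mathbb Ee_t(y)\le\sqrt{\frac2{\pi N}}\ \mathbb E_Y\Big[\sqrt{Q_T(Y_T)};\,T<\infty\Big].$$

*If $\mu_c=\mu_d=1$, then $\mathbb Ee_t(y)\le0$ and $\mathbb Ee_t^+(y)\le\sqrt{Q_t(y)/(2\pi N)}+O(1/N)$.*

*Proof.* Since $u_t$ is nonincreasing, (7) bounds $e_{t-1}(y)-\xi_t(y)$ from above by

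- $0$, if $u_t(y)\ge a_t$;
- $e_t(y)$, if $b_t<u_t(y)<a_t$;
- $e_t^+(y)$, at a pause;
- $\mathbb E[e_t(y-q_t);\,u_t(y-q_t)<b_t]$, if $u_t(y)<b_t$.

Let $M_\tau=\sum_{t<t'\le\tau}\xi_{t'}(Y_{t'-1})$. Induction and Jensen's inequality give $e_t(y)\le\mathbb E_Y\max_\tau M_\tau$, where $\tau$ ranges over the pauses and the killing slot.

Condition on $Y$. The increments of $M$ are independent centered means of $N$ variables in $[0,\bar a]$. By the mean central limit theorem [16], each can be coupled to a centered Gaussian of the same variance with expected error $O(\bar a/N)$. A Gaussian walk from zero with total variance $\Sigma$ embeds in Brownian motion, so its expected maximum is at most $\sqrt{2\Sigma/\pi}$. Averaging over $Y$, with Jensen's inequality, gives the first bound.

For the second, the sum up to $T$, or up to killing if there is no pause, has mean zero. Apply the same estimate after $T$ and use the Markov property.

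If $\mu_c=\mu_d=1$, there are no pauses, so only the final sum appears. It has mean zero, and the positive part of its Gaussian version has mean $\sqrt{\Sigma/(2\pi)}$. □

For a fixed $k$, $t<k$ and $z,c\ge a_k$, define

$$B_t(z)=\max\Big(\{a_k\}\cup\{b_j:\ t<j<k,\ \min_{t<\tau\le j}a_\tau\ge z\}\Big),\qquad I_t(c)=\int_{a_k}^c(B_t(z)-c)\,dz.$$

Thus $B_t(z)$ is the highest peak available before the buying price falls below $z$. It is nonincreasing in $z$. Call $t\le n$ a *buying slot* for level $y$ if $u_t(y)\ge a_t$. The next two lemmas are proved in Appendix B.

**Lemma IV.5.** *Let $m$ be a buying slot for $y$, and let $k$ be the next one, or $n+1$ if there is none. For $m\le t<k$, $0\le y'\le y$ and $c=u_t(y')$,*

$$a_k\le c\le B_t(c)\qquad\text{and}\qquad Q_t(y')\le I_t(c)+O(\delta).$$

**Lemma IV.6.** *Let $i<k$, $c\in\{a_i,b_i\}$ and $a_k\le c\le B_i(c)$, and suppose $a_t\le c$ for some $t\le i$. Then $\sqrt{I_i(c)}$ is at most the total spread of a possibly empty family of dilemmas with disjoint spans ending by $k$. The first has slot $i$ and price $c$. Each of the others starts at some $i'>i$ and has stake $K_{i'}$.*

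*Proof of the upper bounds in Theorem IV.1.*

**Step 1: Epochs.** Fix $y\in[0,K_n)$. An *epoch* is an interval $[s,k)$ from a regular buying slot for $y$ to the next one, or to $n+1$.

If $i$ is a top-up buying slot, Lemma IV.2(b) gives $u_{r(i)}(y)=a_i>a_{r(i)}$, and $(r(i),i]$ contains no regular slot. Iterating $r(\cdot)$ therefore leads from any buying slot to the start of an epoch containing it.

Let $m$ be the last buying slot of an epoch $[s,k)$. The iteration from $m$ shows that $a_t>a_s$ and $u_t(y)>b_t$ for $s<t\le m$. For these $t$ we have $\xi_t(y)=0$, and (7) becomes

$$e_{t-1}(y)=e_t(y)-e_t^{\rm ch}(y).\tag{9}$$

Also $K_m/K_s=\gamma^{s-m}\le\Gamma$, because $a_s\le a_m$.

The epoch contributes $\Xi=\sum_{s\le t\le m}e_t^{\rm ch}(y)\mathbf 1\{y<K_t\}$ to Lemma IV.3. This vanishes unless $y<K_m$, which we now assume. By (9) there are three cases.

1. If $u_m(y)>a_m$, all earlier terms vanish and $\Xi=e_m(y)$.
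2. If $u_m(y)=a_m$ and $y<L_m$, the terms from $r(m)$ to $m$ telescope and the earlier ones vanish. Again $\Xi=e_m(y)$.
3. If $u_m(y)=a_m$ and $y\ge L_m$, the earlier terms are nonpositive, so $\Xi\le e_m^+(y)$.

**Step 2: One epoch.** Put $U=(V_s-V_k)/K_s$. By (5), dilemmas with disjoint spans in $[s,k)$ and stakes at least $K_s$ have total spread at most $U$.

In case 3, Lemmas IV.5 and IV.6 give

$$\sqrt{Q_m(y)}\le U+U'+O(\sqrt\delta).\tag{10}$$

Here $U'=(V_m-V_k)/(K_m-L_m)$ if case 3 holds with $m$ a top-up slot, and $U'=0$ in all other situations.

In cases 1 and 2, start the chain at $Y_m=y$. It is killed by slot $k$. Call its first pause *covered* if $a_t\le b_T$ for some $t\in[s,T]$. For a covered pause, apply Lemmas IV.5 and IV.6 with $c=b_T<a_T$. The first dilemma starts in $[s,T)$, so all stakes are at least $K_s$ and $\sqrt{Q_T(Y_T)}\le U+O(\sqrt\delta)$.

An uncovered pause requires $a_k\le b_T<a_s$. If one can occur, consider $G(z)=I_m(z)+(z-a_s)^2$. It is concave, because it differs from $\int_{a_k}^zB_m$ by an affine function. We use two estimates.

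- At an uncovered pause, $B_T\le B_m$ on $[a_k,b_T]$. Hence $Q_T(Y_T)\le G(b_T)+O(\delta)$, with $b_T<a_s$.
- We have $\mathbb E_Y[Q_T(Y_T);T<\infty]\le Q_m(y)\le G(u_m(y))+O(\delta)$, with $u_m(y)\ge a_s$.

By concavity, $G\le G(a_s)$ on at least one side of $a_s$. Moreover $B_m(a_s)\ge B_m(u_m(y))\ge a_s$, so $G(a_s)=I_m(a_s)\ge0$. One of the two estimates thus yields

$$\mathbb E_Y[Q_T(Y_T);\text{uncovered}]\le I_m(a_s)+O(\delta)\le I_s(a_s)+O(\delta)\le U^2+O(\delta).$$

The second inequality uses $B_m\le B_s$ on $[a_k,a_s]$. The third is Lemma IV.6 at the regular slot $s$. Lemma IV.4 and the Cauchy–Schwarz inequality now give, in all three cases,

$$\mathbb E\,\Xi\le\sqrt{\frac2{\pi N}}\,(2U+U')+O\big(\sqrt{\delta/N}\big).\tag{11}$$

**Step 3: Packing.** Expand $U$ and $U'$ in the increments $V_\tau-V_{\tau+1}\ge0$, whose sum is $V$. Sum over epochs and integrate over $y$. We bound the resulting coefficient of each increment.

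For $U$, the coefficient is $\int dy/K_{s(y)}$, over the levels whose epoch containing $\tau$ has $y<K_m$. Here $s(y)$ is the last regular buying slot at or before $\tau$, so it is nonincreasing in $y$. Let $s_*$ be its least value on these levels. Those with $s(y)=s_*$ lie below $\Gamma K_{s_*}$, and the others are lower still. The coefficient is therefore at most $\Gamma$.

For $U'$, we claim that all contributing levels share one slot $m$. Suppose instead that $y$ and $y'$ have slots $m'<m\le\tau$. Then $m$ is not a buying slot for $y'$, so $y'>y\ge K_{r(m)}$. Since $y'<K_{m'}$, we get $m'>r(m)$. Then (6) and Lemma IV.2(b) give

$$u_{m'}(y')\le\max\Big\{u_m(y'),\max_{m'<t\le m}b_t\Big\}<a_m\le a_{m'},$$

although $m'$ is a buying slot for $y'$. So all contributing levels lie in one interval $[L_m,K_m)$, and the coefficient is at most $1$.

Hence $\Delta_N\le\sqrt{2/(\pi N)}\,(2\Gamma+1)V+O(\sqrt{\delta/N})$. This proves the general upper bound, since $3\sqrt{2/\pi}<2.4$.

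If $\mu_c=\mu_d=1$, then $m=s$ and $U'=0$. The last part of Lemma IV.4 and (10) replace the leading term of (11) by $U/\sqrt{2\pi N}$. The packing coefficient is at most $1$, because $K_m=K_s$. Thus $\limsup\sqrt N\Delta_N\le V/\sqrt{2\pi}$. □

*Proof of the lower bounds in Theorem IV.1.*

**Step 1: Hard instances.** Take an optimal family of dilemmas with positive weights. If $\mu_c=\mu_d=1$, select all of them. Otherwise select alternate ones, with total weight at least $V/2$.

Let $q_t=K_t$ with probability $\theta_t$, and $q_t=0$ otherwise. For each selected dilemma, put $\theta_t=0$ for $t\in(s,k)\setminus\{i,j\}$, and leave $\theta_j$ to be chosen. In all remaining slots put $\theta_t=1$. Then $w_t$ is constant on $[0,K_t)$, and

$$w_{t-1}=\min\{a_t,w_t\}+\theta_t(b_t-w_t)^+.$$

For a selected dilemma, $\lambda:=w_j\le a_k<c$. We claim that $\lambda$ does not depend on the parameters still to be chosen. This is clear for the last selected dilemma. For the others, note that a slot with $\theta_t=1$ projects $w_t$ onto $[b_t,a_t]$. Without conversion loss this gives $w_{k-1}=a_k$. Otherwise the next, unselected, dilemma has slots $j'<k'$ with $a_{k'}<b_{j'}$. A composition of projections onto intervals with empty intersection is constant, so $w_{j'-1}$ is fixed.

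Give each selected dilemma an independent uniform sign $\eta$. With $\zeta$ attaining $\kappa$ and $N$ large, set

$$\theta_j=\theta^0+\eta\zeta\sqrt{\theta^0(1-\theta^0)/N},\qquad\theta^0=\frac{c-\lambda}{b_j-\lambda}\in(0,1).$$

Then $w_{j-1}=c+\eta\epsilon_N$, where

$$\epsilon_N=\zeta\sqrt{(b_j-c)(c-\lambda)/N}\ \ge\ \zeta\cdot\text{spread}/\sqrt N.$$

**Step 2: Two optimal plans.** Let $j^-$ be the peak slot of the preceding selected dilemma, or $0$ if there is none. Demand is deterministic in the window $(j^-,j)$. Let $\Psi(z)$ be the optimal saving in this window from level $x_{j^-}$, when the final level is valued at $z$ per unit.

We exhibit two optimal plans for $z=c$ whose final levels differ by the stake. The marginal value is $c$ on $[i,j)$, so both plans may idle after slot $i$.

Suppose $s<i$. The marginal value remains $c$ back to slot $s$. Act optimally before $s$, fill at $s$, and idle until $i$. There, keeping everything and discharging everything are both optimal. The final levels are $K_s$ and $0$.

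Suppose $s=i$. If $j^->0$, then $r(i)$ exists and lies in the window. Indeed, $r(i)=i$ without conversion loss. Otherwise the preceding unselected dilemma has $b_{j'}\ge c$ or $a_{k'}<c$, so $r(i)\ge j'$. Whenever $r(i)$ exists, we thus have $\theta_{r(i)}=1$, and the marginal value is $c$ on $[r(i),i]$. It is then optimal to move to level $L_i$ in slot $r(i)$ and idle afterwards. If $r(i)$ does not exist, it is optimal to idle from $x_0=0$. In either case it is equally optimal to end slot $i$ full. The final levels are $L_i$ and $K_i$.

Evaluating the two plans at the perturbed prices gives

$$\Psi(c+\epsilon_N)+\Psi(c-\epsilon_N)-2\Psi(c)\ge\epsilon_N\cdot\text{stake}.$$

**Step 3: Testing.** Under the sign $\eta$, the losses $\ell_t$ in the window sum to

$$\Lambda^\eta=\Psi(c+\eta\epsilon_N)-\sum_{j^-<t<j}g_t-(c+\eta\epsilon_N)x_{j-1}\ \ge0.$$

By Step 2, $\Lambda^++\Lambda^-\ge\epsilon_N\cdot\text{stake}$ on every trajectory.

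Fix the other signs. The law of the trajectory before slot $j$ depends on $\eta$ only through the $N$ samples of slot $j$. By the local central limit theorem, the total variation distance between the two binomial laws tends to $1-2\Phi(-\zeta)$. So the window loss, averaged over $\eta$, is at least $(\Phi(-\zeta)-o(1))\,\epsilon_N\cdot\text{stake}$ for every learner. The windows are disjoint, and summing over them proves both lower bounds on $R_N$.

**Step 4: Optimism.** Let $\mu_c=\mu_d=1$, and use the same instance with $\zeta=0$. Setting $x=0$ in (2) gives $S^*=\sum_tK_t(w_t-a_t)^+$. Since $\hat w_{i-1}=w_{i-1}=a_i$, passing to $\hat{\boldsymbol D}$ changes only the terms with $t\in[i,j)$ for a selected dilemma. These vanish under $\boldsymbol D$. Under $\hat{\boldsymbol D}$ they sum to at least

$$K_i\sum_{i\le t<j}(\hat w_t-a_t)^+=K_i(\hat w_{j-1}-c)^+.$$

The variable $\hat w_{j-1}-c$ is a centered sample mean with variance at least $\text{spread}^2/N$. The central limit theorem gives

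$$\Delta_N\ge\mathbb ES^*(\hat{\boldsymbol D})-S^*(\boldsymbol D)\ge(1-o(1))\,V/\sqrt{2\pi N}.\qquad\square$$

### D. Value of Data: The Easiest and Hardest Tariffs

If $V>0$, Theorem IV.1 determines the order of $N(\epsilon)=\min\{N:R_N\le\epsilon\}$. Without conversion loss, for all sufficiently small $\epsilon$,

$$0.028\,V^2/\epsilon^2\le N(\epsilon)\le0.16\,V^2/\epsilon^2.$$

The only other possibility is that data has no value at all.

**Theorem IV.2.** *Let $\underline a_t=\min_{t<\tau\le n+1}a_\tau$. Consider the rule that fills if $a_t\le\underline a_t$, discharges as much as possible if $b_t>\underline a_t$, and idles otherwise. If $V=0$, this rule matches the clairvoyant optimum on every demand path. If $V>0$, then $R_N>0$ for every $N$.*

*Proof.* The second claim follows from Theorem IV.1, since $R_N$ is nonincreasing. For the first, we show by induction on $t$ that $\ell_t=0$ under every $\boldsymbol D$. Point masses then give the pathwise statement.

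By (6), $w_t\ge\underline a_t$. So filling is optimal when $a_t\le\underline a_t$, and declining to discharge loses nothing when $b_t\le\underline a_t$. By (2), any loss requires $\underline a_t<c<w_t(y)$ in one of two situations:

- $c=a_t$ and $x_{t-1}<y<K_t$;
- $c=b_t$ and $y<x_{t-1}$.

Lemma IV.2(a) then gives a dilemma with slot $t$, price $c$ and positive spread, provided its start exists.

In the first situation, $V=0$ forces $L_t=K_t$, so $t$ is a top-up slot and $y<K_{r(t)}$. By Lemma IV.2(b), $w_\tau(y)=a_t$ on $[r(t),t)$. This exceeds $a_{r(t)}$ and every $b_\tau$ there. The earlier actions had zero loss, so they reached level $y$ at $r(t)$ and kept it. This contradicts $x_{t-1}<y$.

In the second situation, such a dilemma would have positive stake, so its start cannot exist. Then $a_\tau>b_t>\underline a_\tau$ for all $\tau\le t$. The rule has never charged, which contradicts $x_{t-1}>0$. □

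Call a battery *ideal* if $\gamma=\mu_c=\mu_d=1$. For an ideal battery and distinct prices, Definition IV.1 shows that $V>0$ exactly when

$$p_k<p_i<p_{i+1}\quad\text{for some } i \text{ and some } k>i+1.$$

This is the pattern 23-1. Claesson [17] proved that the permutations avoiding it are counted by the Bell numbers. Hence the number of orderings of $n+1$ distinct prices that need no data is the $(n+1)$-th Bell number.

**Proposition IV.1.** *For an ideal battery and prices in $[0,\overline p]$, we have $V\le\overline C\,\overline p\,(n+1)/6$. If $3$ divides $n+1$, repeating $(\overline p/2,\overline p,0)$ attains equality.*

*Proof.* Normalize $\overline C=\overline p=1$. Split a family into maximal runs in which each dilemma's slot $k$ is the next one's slot $i$. Different runs use disjoint slots, and a run of $l$ dilemmas uses at least $2l+1$.

Let $c_1\ge\dots\ge c_{l+1}$ be the prices at the successive endpoints in a run. Its weight is at most $\sum_{h\le l}\sqrt{(1-c_h)(c_h-c_{h+1})}$. By induction this is at most $(1-c_{l+1})f_l$, where $f_0=0$ and

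$$f_l=\max_{0\le x\le1}\Big(xf_{l-1}+\sqrt{x(1-x)}\Big)=\tfrac12\Big(f_{l-1}+\sqrt{f_{l-1}^2+1}\Big).$$

Here $f_1=1/2$, and later increments are at most $(\sqrt5-1)/4<1/3$. So $f_l\le(2l+1)/6$. The stated tariff has weight $1/2$ in every three slots. □

## V. Examples

The following values come directly from Definition IV.1. Let $p_L<p_M<p_H$ be the off-peak, mid-peak and peak prices.

### A. Two Tiers and Storage Loss

If $\gamma=1$ and $p_{n+1}=p_L$, every two-tier tariff has $V=0$, however many peaks it has. Storage loss changes this. For $(p_1,p_2,p_3)=(p_L,p_H,p_L)$,

$$V^2=\overline C^2\,(1-\gamma^2)\,\frac{p_L}{\mu_c}\Big(\gamma\mu_dp_H-\frac{p_L}{\mu_c}\Big)^+.$$

When arbitrage is profitable and the leak is small, the leading-order data requirement is proportional to the leak rate.

### B. Three Tiers and Conversion Loss

For $\gamma=1$ and $(p_1,\dots,p_5)=(p_L,p_M,p_H,p_M,p_L)$,

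$$V^2=\overline C^2\,\mu_d(p_H-p_M)\Big(\mu_dp_M-\frac{p_L}{\mu_c}\Big)^+.$$

Here conversion loss reduces the need for data. It removes the need entirely once $\mu_c\mu_d\le p_L/p_M$, even if peak arbitrage remains profitable.

## VI. Conclusion and Discussion

The demand data that a battery needs is determined by the dilemmas in its tariff. Either no samples are needed, or their number grows as $V^2/\epsilon^2$. Since $V$ does not involve demand, a tariff designer can evaluate this need before any consumer data is collected.

The analysis has three limits. First, it is asymptotic in $N$ for a fixed tariff, and its remainder terms depend on the horizon and the prices. Second, it gives the exact constant for SDP's optimism without conversion loss, but only bounds the minimax constant. We do not know whether $\sqrt NR_N\to\kappa V$ in that case, or whether the factor $\Gamma$ is needed in general. Third, it excludes binding speed limits, which create other kinds of decisions and would need a modified index.

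## Appendix A: Proofs of Lemmas IV.1 and IV.2

*Proof of Lemma IV.1.* Recursion (1) preserves monotonicity, right-continuity and the range $[0,\bar a]$. Assume that $J_t$ has right derivative $w_t$, as it does for $t=n$. Charging the layer at level $y$ gains $w_t(y)-a_t$, and discharging it gains $b_t-w_t(y)$. Since $w_t$ is nonincreasing and $b_t\le a_t$, at most one direction is profitable, and (3) uses every profitable feasible layer at no loss. This proves the first line of (2). Its right derivative in $x$ is

$$\min\{a_t,w_t(x)\}+(b_t-w_t(x))^+-(b_t-w_t(x-q))^+=v_t(x,q).$$

As $h_t(0,q)$ does not depend on $q$, the second line follows. Taking expectations completes the induction. □

*Proof of Lemma IV.2.* (a) Since $f_{k-1}\le a_k<f_t$, there is a first $j\in(t,k)$ with $f_j<f_t$. For $\tau\in(t,j]$, (6) gives $a_\tau\ge f_{\tau-1}\ge f_t$. It also gives $\max\{b_j,f_j\}\ge f_t$, so $b_j\ge f_t$.

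(b) The inequalities hold by the maximality of $r(i)$. For $t\in(r(i),i]$, we have $a_{r(i)}<a_t$, and no slot $\tau\in[r(i),t]$ has $b_\tau\ge a_t$. So $t$ is a top-up slot. If $f_i\ge a_i$, then (6) gives $f_{i-1}=a_i$. Both bounds in (6) then equal $a_i$ at each step down to $r(i)$. □

## Appendix B: Proofs of Lemmas IV.5 and IV.6

*Proof of Lemma IV.5.* By (6), $u_{k-1}(y)=a_k$, and $u_{t-1}(y)\ge u_t(y)$ for $m<t<k$. So $c\ge u_t(y)\ge a_k$. The bound $B_t(c)\ge c$ is trivial if $c=a_k$, and otherwise follows from Lemma IV.2(a). In particular $I_t(c)\ge0$.

The function $F_t(c)=\int_{a_k}^c(B_t(z)-a_k)\,dz$ is concave and Lipschitz. The remaining claim is equivalent to

$$Q_t(y')+(c-a_k)^2\le F_t(c)+O(\delta).$$

We use backward induction on $t$, and write $\tau=t+1$. If $\tau=n+1$, then $Q_t=0$. If $u_\tau(y')\ge a_\tau$, then $v_\tau(y',\cdot)\in[a_\tau-\delta,a_\tau]$ and the chain is killed, so $Q_t(y')\le\delta^2$. These two cases include $\tau=k$, and the claim follows in both from $I_t(c)\ge0$.

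Otherwise $\tau<k$. Put $Z=\phi(v_\tau(y',q_\tau))\in[a_k,a_\tau]$. Then

$$\mathbb EZ=c+O(\delta),\qquad\operatorname{Var}Z=\sigma_\tau^2(y')+O(\delta).$$

For $z\le a_\tau$ we have $B_t(z)=\max\{b_\tau,B_\tau(z)\}$. If the chain survives, then $Z=u_\tau(Y_\tau)$, and induction gives

$$Q_\tau(Y_\tau)+(Z-a_k)^2\le F_\tau(Z)+O(\delta)\le F_t(Z)+O(\delta).$$

If it is killed, then $Z=b_\tau$ and $(Z-a_k)^2\le F_t(Z)$. Taking expectations and applying Jensen's inequality,

$$Q_t(y')+(c-a_k)^2\le\mathbb EF_t(Z)+O(\delta)\le F_t(c)+O(\delta).\qquad\square$$

*Proof of Lemma IV.6.* If $c=a_k$, take the empty family. Otherwise, $B_i$ is a left-continuous, nonincreasing step function on $(a_k,c]$. Let $(c_{l+1},c_l]$ be its maximal intervals of constancy, where $c=c_0>\dots>c_h=a_k$. For $l<h$, choose a slot $j_l$ attaining $B_i(c_l)$. Then $c\le b_{j_0}<b_{j_1}<\cdots$.

Let $1\le l<h$. The slot $j_l$ is admissible in the definition of $B_i(z)$ at $z=c_l$, but at no larger $z$. Hence $\min_{i<\tau\le j_l}a_\tau=c_l$. Let $i_l$ attain this minimum.

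We have $i_l>j_{l-1}$, because $a_\tau\ge c_{l-1}>c_l$ on $(i,j_{l-1}]$. We have $i_l<j_l$, because $a_{j_l}\ge b_{j_l}>c_l$. Finally, $i_l$ is regular, because $b_{j_{l-1}}\ge c_l$ and $a_\tau\ge c_l$ on $[j_{l-1},i_l]$.

Put $i_0=i$ and $i_h=k$. The triples $(i_l,j_l,i_{l+1})$ with prices $c_l$ are dilemmas with disjoint spans and the required stakes. Moreover,

$$I_i(c)=\sum_{l<h}(b_{j_l}-c)(c_l-c_{l+1})\le\sum_{l<h}(b_{j_l}-c_l)(c_l-c_{l+1}).$$

The right side is the sum of their squared spreads, which is at most the square of their total spread. □
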